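# Coupling Transitive Relations in the Fluted Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how transitive relations may interact in the fluted fragment without equality. After normalization, universal statements about these relations are *links*, which impose a Boolean clause on all pairs of elements with given unary properties. We allow existential quantification freely, as well as links whose clause is negative or a single atom, and we classify every set of further clauses. With no further clauses, the logic has the finite model property for any number of transitive relations. With a non-empty acyclic set of Horn clauses, this property fails but satisfiability is decidable. In all remaining cases, satisfiability and finite satisfiability are undecidable with two variables. Undecidability does not require the relations to overlap, or even to be named: it holds for two *disjoint* strict partial orders, and for formulas that mention only their union.

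## 1 Introduction

A first-order formula is *fluted* if the arguments of each atom are the most recently quantified variables, listed in their order of quantification. An example is

> Some editor sends every paper to a referee
>
> $\exists x_1(\mathrm{editor}(x_1)\wedge\forall x_2(\mathrm{paper}(x_2)\to\exists x_3(\mathrm{referee}(x_3)\wedge\mathrm{sends}(x_1,x_2,x_3))))$.

These formulas make up the *fluted fragment* $\mathcal{FL}$. It cannot express transitivity, but we may stipulate that certain predicates, such as *older* and *richer*, are transitive. We can then write:

> (a) No student is both older and richer than the same professor.
>
> (b) A student who is older than a professor is also richer than that professor.
>
> (c) Given a professor and a student, the professor is older or richer than the student.

All three sentences have the form

$$\forall x\,(\mu(x)\to\forall y\,(\nu(y)\to\gamma(x,y))),\tag{1}$$

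where $\gamma$ is a clause over the transitive predicates. We call such sentences *links*.

The fragment goes back to Quine and was given its present form by Purdy [15]. It has the finite model property, and its satisfiability problem is Tower-complete [11, 18]. Pratt-Hartmann and Tendera [12] showed that the finite model property survives the addition of one transitive relation. They also showed that two variables suffice for undecidability with three transitive relations, or with two and equality. They later extended decidability for one relation to equality [13] and counting [14]. For two relations without equality they found an axiom of infinity, and left both satisfiability problems open [13].

These results measure a logic by the number of its transitive relations. The proofs in [12] suggest another measure. Their finite model construction deals with links whose clause is a single literal. Their undecidability proofs rely on links like (b), which copy pairs from one relation into another. We therefore ask: *which clauses can be allowed in links, and is the copying of pairs necessary for undecidability?*

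Restricting the use of transitive predicates has been fruitful elsewhere. The two-variable guarded fragment is undecidable with two transitive relations [6, 7]. If transitive predicates occur only in guards, however, any number of them can be added to the guarded fragment [19] and to the equality-free triguarded fragment [8]. Modal logic with transitive and negated modalities is also decidable [9]. None of these decidable logics allows transitive predicates to be combined freely by Boolean connectives. Acyclicity conditions like the one below are familiar from role inclusions in description logics [5], and classification by the shape of clauses follows the example of Schaefer [17].

We answer the question as follows. Call a clause a *coupling* if it has at least two literals, at least one of them positive. So (b) and (c) use couplings, and (a) does not. For a set $\Gamma$ of couplings, we define a logic $\mathcal{FL}(\Gamma)$ without equality. In it, a transitive atom may occur positively directly under a universal quantifier only in a link, whose clause must be that single atom or a member of $\Gamma$. If $\Gamma$ contains all couplings, the whole fluted fragment with these transitive relations reduces to $\mathcal{FL}(\Gamma)$. Theorem 11 gives the following classification.

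| $\Gamma$ | Finite model property | Satisfiability |
|---|---|---|
| empty | yes | decidable |
| non-empty, Horn and acyclic | no | decidable |
| any other set | no | undecidable, as is finite satisfiability |

Since one predicate admits no couplings, the first row extends the finite model theorem of [12] to arbitrarily many relations. We do not settle finite satisfiability in the second row.

The third row applies to (c), although (c) copies nothing. Here we prove more. The two-variable fluted fragment with a *single* binary predicate is undecidable if that predicate must denote a union of two transitive relations. This remains so if the two relations must be disjoint strict partial orders with no chain of five elements (Theorem 8). In particular, the two-relation case left open in [12, 13] is undecidable. By contrast, the union of a transitive relation and its own converse is harmless even in full two-variable logic, by Michaliszyn's recent decidability theorem for one transitive relation [10].

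## 2 Preliminaries

Signatures are relational and may contain proposition letters. Equality is not available. The sets $\mathcal{FL}^{[m]}$, for $m\ge0$, are the smallest sets such that $\mathcal{FL}^{[m]}$

- contains the atoms $p(x_\ell,\dots,x_m)$, where $1\le\ell\le m+1$;
- is closed under Boolean operations; and
- contains $\exists x_{m+1}\varphi$ and $\forall x_{m+1}\varphi$ whenever $\varphi\in\mathcal{FL}^{[m+1]}$.

A *fluted sentence* is a member of $\mathcal{FL}^{[0]}$. We write $\mathcal{FL}^2$ for the fluted sentences using only $x_1,x_2$, which we abbreviate to $x,y$.

Fix *distinguished* binary predicates $t_0,\dots,t_{k-1}$, always interpreted as transitive relations. All other predicates are *ordinary*. The letters $\mu,\nu$ denote Boolean combinations of unary atoms in one variable. A *1-type* is an assignment of truth values to the unary predicates, and $\mathrm{tp}(a)$ is the 1-type of the element $a$.

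A *clause* is a possibly empty disjunction of literals $\pm t_i(x,y)$ in which no predicate is repeated. It is *Horn* if at most one literal is positive. It is *plain* if all its literals are negative or it is a single positive literal. The clauses that are not plain are the *couplings*. A *link* is a sentence of the form (1) in which $\gamma$ is a clause.

A fluted sentence is *tame* if, in its negation normal form, the nearest quantifier above each unnegated distinguished atom is existential. There is no restriction on negated distinguished atoms, on ordinary predicates or on the number of variables.

For a set $\Gamma$ of couplings, $\mathcal{FL}(\Gamma)$ consists of the conjunctions of a tame sentence with finitely many links whose clauses are plain or belong to $\Gamma$. Its two-variable part is $\mathcal{FL}^2(\Gamma)$. We call $\Gamma$ *Horn* if all its members are Horn. The *dependency graph* of $\Gamma$ has an edge from $t_i$ to $t_j$ if some member of $\Gamma$ contains both $\neg t_i$ and $t_j$. We call $\Gamma$ *acyclic* if this graph has no directed cycle.

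## 3 The decidability of fluted logic with acyclic Horn couplings

The argument has three stages. We first reduce to two variables and unravel models into forests. In the absence of couplings, we then fold these forests into finite models. Finally, for acyclic Horn couplings, we describe the forests in monadic second-order logic.

### 3.1 Basic sentences and forests

A sentence is *basic* if it is a link or has one of the forms

$$\exists x\,\mu,\qquad \forall x\,\mu,\qquad \forall x\,(\mu\to\exists y\,\zeta),$$

where $\zeta$ is a Boolean combination of atoms $t_i(x,y)$ and unary atoms in $y$. We call sentences of the last form *requests*.

The following lemma is the variable elimination of [11, 12], with attention paid to polarities. Its proof is in the Appendix.

**Lemma 1.** *From a fluted sentence $\varphi$ with $m$ variables one can compute finitely many finite sets $\Psi$ of basic sentences such that $\varphi$ has a (finite) model if and only if one of these sets does. The time needed is bounded by a tower of exponentials of height $O(m)$. If $\varphi\in\mathcal{FL}(\Gamma)$, the sets can be chosen so that the clauses of all their links are plain or belong to $\Gamma$.*

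For the rest of this section, $\Psi$ is a finite set of basic sentences all of whose links have Horn clauses. We assume that it contains $\exists x\top$.

Consider a forest $W$ in which each node carries a 1-type and each non-root node $b$ carries a set $\lambda(b)\subseteq\{0,\dots,k-1\}$. Put

$$E_i=\{(a,b)\mid b\text{ is a child of }a\text{ and }i\in\lambda(b)\}.$$

The *closure* of $W$ is the structure $\mathfrak W$ on the nodes, with the given 1-types, whose distinguished relations are the least ones such that

- each $t_i$ is transitive and includes $E_i$; and
- every link of $\Psi$ whose clause has a positive literal is true.

Least such relations exist because the clauses are Horn. The forest is *good* if $\mathfrak W\models\Psi$ and every node has witnesses for its requests among its children.

**Lemma 2.** *If $\Psi$ is satisfiable, there is a good forest with at most $|\Psi|$ roots in which every node has at most $|\Psi|$ children.*

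*Proof.* Let $\mathfrak A\models\Psi$. We build $W$ together with a map $h:W\to A$. For each sentence $\exists x\,\mu$ of $\Psi$, create a root and map it to a witness. For each node $a$ and each request whose antecedent holds at $h(a)$, create a child $b$ of $a$ and map it to a witness for $h(a)$. Give each node the 1-type of its image. For a child $b$ of $a$, let $\lambda(b)=\{i\mid \mathfrak A\models t_i[h(a),h(b)]\}$.

The inverse images under $h$ of the relations $t_i^{\mathfrak A}$ are transitive, include the $E_i$ and satisfy all links. By minimality, they include the relations $t_i^{\mathfrak W}$. Hence the links with negative clauses hold in $\mathfrak W$. The other links hold by definition.

If $b$ is a child of $a$, the same inclusion shows that $t_i(a,b)$ holds exactly when $i\in\lambda(b)$. So the children are still witnesses. The remaining sentences of $\Psi$ concern only 1-types, and clearly hold. ∎

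### 3.2 The logic $\mathcal{FL}(\emptyset)$

Suppose now that all links of $\Psi$ have plain clauses, and let $\mathfrak W$ be the closure of a good forest. As observed in [12], the obstacle to handling several relations is that two elements may be joined by different paths in different relations. We shall show that in a suitable finite image of $\mathfrak W$, all these paths are accounted for by a single pair of nodes.

For a node $a$, define

$$\begin{aligned}
F_i(a)&=\{\pi\mid \pi\text{ is a realized 1-type, and } t_i(a,c)\text{ for every }c\text{ of type }\pi\},\\
L_i(a)&=\{\mathrm{tp}(c)\mid c=a\text{ or }t_i(c,a)\}.
\end{aligned}$$

Write $a\Rightarrow_i b$ if $F_i(a)\cap L_i(b)\ne\emptyset$, and write $E_i^+$ for the transitive closure of $E_i$.

**Lemma 3.** *For all nodes $a,b$:*

1. *if $t_i(a,b)$, then $F_i(b)\subseteq F_i(a)$ and $L_i(a)\subseteq L_i(b)$;*
2. *$t_i(a,b)$ holds if and only if $a\Rightarrow_i b$ or $E_i^+(a,b)$.*

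*Proof.* Part 1 and the "if" direction of part 2 follow from transitivity.

Suppose $t_i(a,b)$. By the definition of the closure, there is a non-empty path from $a$ to $b$ each step of which is in $E_i$ or is required by a link with clause $t_i$. If some step $(c',c)$ is of the second kind, the same link relates $c'$ to every node with the 1-type of $c$. Then $\mathrm{tp}(c)\in F_i(a)\cap L_i(b)$. Otherwise $E_i^+(a,b)$. ∎

We now attach two finite descriptions to each node:

$$\sigma(a)=\big(\mathrm{tp}(a),(F_i(a),L_i(a))_{i<k}\big),\qquad \rho(a)=\big(\sigma(a),(D_i(a))_{i<k}\big),$$

where $D_i(a)=\{\sigma(c)\mid E_i^+(c,a)\}$.

Let $\mathfrak B$ be the finite structure whose elements are the values of $\rho$. The element $\rho(a)$ has the 1-type of $a$, and

$$\mathfrak B\models t_i[\rho(a),\rho(b)]\quad\text{iff}\quad a\Rightarrow_i b\ \text{ or }\ \{\sigma(a)\}\cup D_i(a)\subseteq D_i(b).\tag{2}$$

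The right-hand side depends only on $\rho(a)$ and $\rho(b)$, so $\mathfrak B$ is well defined. Its second alternative is the usual transitive filtration condition, applied to ancestors.

**Lemma 4.** *Let $a,b$ be nodes. Let $a^*$ be the nearest proper ancestor of $b$ with $\sigma(a^*)=\sigma(a)$, or let $a^*=a$ if there is none. Then, for every $i$,*

$$\mathfrak W\models t_i[a,b]\ \Longrightarrow\ \mathfrak B\models t_i[\rho(a),\rho(b)]\ \Longrightarrow\ \mathfrak W\models t_i[a^*,b].$$

*Proof.* The first implication follows from Lemma 3(2) and the transitivity of $E_i^+$.

For the second, if $a\Rightarrow_i b$, then $a^*\Rightarrow_i b$, since $\sigma(a^*)=\sigma(a)$. Otherwise $\sigma(a)\in D_i(b)$. So $b$ has a proper ancestor $c$ with $\sigma(c)=\sigma(a)$ and $E_i^+(c,b)$. The node $a^*$ lies on the path from $c$ to $b$ and differs from $b$, whence $E_i^+(a^*,b)$. In both cases Lemma 3(2) applies. ∎

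The point of the lemma is that $a^*$ does not depend on $i$.

**Theorem 5.** *For every number of transitive relations, $\mathcal{FL}(\emptyset)$ has the finite model property.*

*Proof.* By Lemmas 1 and 2, it suffices to show that the distinguished relations of $\mathfrak B$ are transitive and that $\mathfrak B\models\Psi$.

By Lemmas 4 and 3(1), $t_i(\rho(a),\rho(b))$ implies $F_i(b)\subseteq F_i(a)$ and $L_i(a)\subseteq L_i(b)$. Suppose that $t_i(\rho(a),\rho(b))$ and $t_i(\rho(b),\rho(c))$. If $a\Rightarrow_i b$ or $b\Rightarrow_i c$, these inclusions give $a\Rightarrow_i c$. Otherwise (2) gives

$$\{\sigma(a)\}\cup D_i(a)\subseteq D_i(b)\subseteq D_i(c).$$

So $t_i$ is transitive in $\mathfrak B$.

The two structures realize the same 1-types. Links whose clause is a positive literal hold in $\mathfrak B$ by the first implication of Lemma 4. If a link with a negative clause failed at $(\rho(a),\rho(b))$, the second implication would make it fail at $(a^*,b)$ in $\mathfrak W$.

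Finally, if $b$ is a child of $a$, then $a^*=a$. Hence $(a,b)$ and $(\rho(a),\rho(b))$ satisfy exactly the same distinguished atoms, and all requests are witnessed in $\mathfrak B$. ∎

When $k=1$ every clause is plain. Lemma 1 then extends the conclusion to all fluted sentences, which recovers the finite model property proved in [12].

### 3.3 The logics $\mathcal{FL}(\Gamma)$ for acyclic Horn $\Gamma$

**Theorem 6.** *If $\Gamma$ is Horn and acyclic, the satisfiability problem for $\mathcal{FL}(\Gamma)$ is decidable, and is Tower-complete.*

*Proof.* By Lemmas 1 and 2, we need only decide whether $\Psi$ has a good forest within the bounds of Lemma 2. Such forests can be coded by tuples of subsets of the full $|\Psi|$-ary tree.

Renumber the distinguished predicates so that edges of the dependency graph increase the index. Let $K_j$ be the set of pairs $(a,b)$ for which $\Psi$ contains a link

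$$\forall x\,(\mu(x)\to\forall y\,(\nu(y)\to(t_{i_1}\wedge\dots\wedge t_{i_n}\to t_j)))\qquad(n\ge0)$$

such that $\mu(a)$, $\nu(b)$ and $t_{i_1}(a,b),\dots,t_{i_n}(a,b)$ hold. All of $i_1,\dots,i_n$ are smaller than $j$. Thus the equations

$$t_j=(E_j\cup K_j)^+\qquad(j=0,\dots,k-1)$$

define the relations one after another.

The relations so defined satisfy the conditions for the closure. By induction on $j$, they are included in any other relations that do so. Hence they are the relations of $\mathfrak W$.

The transitive closure of a relation definable in monadic second-order logic is again so definable. The existence of a good forest is therefore expressed by a monadic second-order sentence about the full tree. Its truth is decidable by Rabin's theorem [16].

For fixed $\Gamma$, this sentence has a bounded number of quantifier alternations, so the test is elementary in the size of $\Psi$. With Lemma 1, this gives membership in Tower. Hardness holds already without distinguished predicates [11]. ∎

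The next lemma shows that Theorem 5 cannot be extended to these logics. It adapts the axiom of infinity in [13, Example 2].

**Lemma 7.** *If $\Gamma$ contains a Horn coupling, then $\mathcal{FL}^2(\Gamma)$ lacks the finite model property.*

*Proof.* Let the coupling contain $\neg t'$ and $t$. Use plain links to make every other distinguished relation universal. The coupling is then equivalent to $t'\to t$.

Say that $p_0,p_1,p_2$ partition the domain and that $p_0$ is non-empty. With indices modulo 3, add

$$\begin{gathered}
\forall x\,(p_i(x)\to\exists y\,(p_{i+1}(y)\wedge t'(x,y)\wedge\neg t(x,y))),\\
\forall x\,(p_i(x)\to\forall y\,(p_{i+2}(y)\to(t'(x,y)\to t(x,y)))).
\end{gathered}$$

These sentences hold in $\mathbb N$ if the $p_i$ are the residue classes, $t'$ is $<$, and $t(m,n)$ means $m+2\le n$.

In a finite model, take a sequence of successive witnesses $a_0,a_1,\dots$ starting in $p_0$. There are multiples $n<n'$ of 3 with $a_n=a_{n'}$. Transitivity gives $t'(a_n,a_{n+2})$. Passing through $a_{n'}$, it also gives $t'(a_{n+2},a_{n+1})$. The links put both pairs in $t$. Hence $t(a_n,a_{n+1})$, contrary to the choice of witnesses. ∎

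## 4 Fluted logic with other couplings

A *tiling system* $\mathcal C=(C,C_1,C_2)$ consists of a finite set $C$ of tiles and relations $C_1,C_2\subseteq C\times C$. Put $e_1=(1,0)$ and $e_2=(0,1)$. A *tiling* of $\mathbb N^2$, or of a torus $\mathbb Z_n^2$, is a map $\theta$ from that space to $C$ such that $(\theta(g),\theta(g+e_d))\in C_d$ for all $g$ and $d=1,2$.

We use the theorem of Gurevich and Koryakov [4] (see also [2]): no decidable set contains all systems that tile some torus and excludes all systems that do not tile $\mathbb N^2$.

In both reductions below we compute a sentence from $\mathcal C$ and prove two claims. If $\mathcal C$ tiles a torus, the sentence has a finite model. If the sentence has any model, $\mathcal C$ tiles $\mathbb N^2$. Together these make satisfiability and finite satisfiability undecidable.

In each sentence, unary predicates give every element exactly one *sort*, one *residue* and one *tile*, each from a finite set. We state the other conjuncts in words. They become two-variable fluted sentences on taking finite conjunctions and disjunctions over these values.

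### 4.1 The union of two transitive relations

In the next theorem, $r$ is the only binary predicate.

**Theorem 8.** *Let $\mathcal K$ be a class of structures $(A,r)$ such that:*

1. *in every member of $\mathcal K$, $r$ is a union of two transitive relations;*
2. *$\mathcal K$ contains every finite $(A,r)$ in which $r$ is a union of two disjoint strict partial orders on $A$, neither having a chain of five elements.*

*Then satisfiability and finite satisfiability of $\mathcal{FL}^2$ over unary expansions of members of $\mathcal K$ are undecidable.*

*Proof.* The reduction uses transitivity in its contrapositive form. If $r=t_0\cup t_1$ with $t_0,t_1$ transitive, then

$$t_i(a,b),\quad \neg r(a,c),\quad r(b,c)\qquad\text{imply}\qquad t_{1-i}(b,c).\tag{R}$$

Thus a pair in one relation forces a *different* pair into the other. Moreover, if $c$ is a witness for $a$, both elements of the new pair can be further from the start of the construction. We use this to move through two trees of witnesses in step.

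The sorts are $P_0,P_1,Q_0,Q_1,Z_0,Z_1,Z_2$, and residues lie in $\mathbb Z_4^2$. Put $N=\{-1,0,1\}^2$. Two residues are *close* if their difference is congruent modulo 4 to a member of $N$. The sentence $\varphi_{\mathcal C}$ says the following, for $i=0,1$ and $d=1,2$.

- **(U1)** The sorts $Z_0,Z_1,Z_2$ are non-empty. The set of $r$-successors of an element is exactly $Z_1$ if the element is in $Z_0$, exactly $Z_2\cup Q_0$ if it is in $Z_1$, and exactly $Q_1$ if it is in $Z_2$.
- **(U2)** There are $a\in Q_1$ and $b\in Q_0$ with equal residues such that $\neg r(a,b)$.
- **(U3)** Every $q\in Q_i$ has an $r$-successor in $P_{1-i}$ with the same residue and tile.
- **(U4)** For every $p\in P_i$ there is $q\in Q_{1-i}$ such that $\neg r(p,q)$, the residue of $q$ is that of $p$ plus $e_d$, and $(\mathrm{tile}(p),\mathrm{tile}(q))\in C_d$.
- **(U5)** If $p\in P_i$ and $q\in Q_i$ have close residues, then $r(p,q)$.
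- **(U6)** If $p\in P_0$ and $p'\in P_1$ have equal residues and different tiles, then $\neg r(p,p')$.

**Claim A.** *If $\varphi_{\mathcal C}$ has a model in which $r=t_0\cup t_1$ with $t_0,t_1$ transitive, then $\mathcal C$ tiles $\mathbb N^2$.*

Choose witnesses $f(q)$ for (U3) and $s_d(p)$ for (U4).

We first determine which relation contains the pairs $(q,f(q))$. Pick $z_j\in Z_j$ for $j=0,1,2$. By symmetry we may assume $t_0(z_0,z_1)$. By (U1) and (R), we have $t_1(z_1,y)$ for all $y\in Z_2\cup Q_0$. Applying (R) to $t_1(z_1,z_2)$ gives $t_0(z_2,y)$ for all $y\in Q_1$. Neither $z_1$ nor $z_2$ has an $r$-successor in $P_0\cup P_1$. So one more application of (R) gives

$$t_i(q,f(q))\qquad\text{for all }q\in Q_i.\tag{3}$$

Now let $p\in P_i$ and $q\in Q_i$ satisfy $t_i(p,q)$. By (3), we have $t_i(p,f(q))$. By (U4), we have $\neg r(p,s_d(p))$. Hence (U5) and (R) give the following step:

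$$\text{if }f(q)\text{ and }s_d(p)\text{ have close residues, then }t_{1-i}(f(q),s_d(p)).\tag{4}$$

The new pair lies in $P_{1-i}\times Q_{1-i}$, so the step can be repeated.

Take $a,b$ as in (U2). For words $w\in\{1,2\}^*$, define $p_w\in P_0$ and $q_w\in Q_0$ by

$$p_\varepsilon=f(a),\qquad q_\varepsilon=b,\qquad p_{wd}=f(s_d(p_w)),\qquad q_{wd}=s_d(f(q_w)).$$

Let $[w]\in\mathbb N^2$ count the occurrences of 1 and of 2 in $w$. Both $p_w$ and $q_w$ have the residue of $a$ plus $[w]$.

We have $t_1(a,f(a))$ by (3), $\neg r(a,b)$ by (U2), and $r(f(a),b)$ by (U5). So (R) gives $t_0(p_\varepsilon,q_\varepsilon)$. Two applications of (4) give:

$$\text{if }t_0(p_w,q_{w'})\text{ and both }[wd]-[w']\text{ and }[wd]-[w'd']\text{ lie in }N,\text{ then }t_0(p_{wd},q_{w'd'}).$$

When the two words read the same letter $d$ from difference $0$, the two differences are $e_d$ and $0$. When they read $12$ and $21$ from difference $0$, the four differences are $e_1$, $e_1-e_2$, $e_1$ and $0$. All of these lie in $N$. By induction, for all words $w,u,v$,

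$$t_0(p_w,q_w)\qquad\text{and}\qquad t_0(p_{u12v},q_{u21v}).$$

For each of these pairs $(p,q)$, the residues are equal, and $t_0(p,f(q))$ holds by (3). By (U6) and (U3), $p$ and $q$ have the same tile. Therefore

$$\mathrm{tile}(p_{u12v})=\mathrm{tile}(q_{u21v})=\mathrm{tile}(p_{u21v}).$$

So the tile of $p_w$ depends only on $[w]$. By (U3) and (U4), the map $[w]\mapsto\mathrm{tile}(p_w)$ is a tiling. This proves Claim A.

**Claim B.** *If $\mathcal C$ tiles a torus, then $\varphi_{\mathcal C}$ has a finite model of the kind described in condition 2.*

Repeating the tiling, we obtain a tiling $\theta$ of a torus $G=\mathbb Z_{4n}^2$. The residue of a point of $G$ is its reduction modulo 4. Call $g,h\in G$ *near* if $g-h$ is represented by a member of $N$. Call them *falsely close* if their residues are close but they are not near. A coordinate difference of $\pm2$ rules out closeness, so:

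$$\text{points whose difference is represented in }\{-2,\dots,2\}^2\text{ are not falsely close.}\tag{5}$$

For $g\in G$ and $i=0,1$, take elements $p_i(g)\in P_i$ and $q_i(g)\in Q_i$, with the residue of $g$ and the tile $\theta(g)$. Add one element $z_j$ of each sort $Z_j$, with arbitrary residue and tile. Let $t_i$ be the transitive closure of the following edges:

$$\begin{array}{ll}
p_i(g)\to q_i(h)&\text{if }g,h\text{ are near},\\
q_i(h)\to p_{1-i}(h)&\text{for all }h,\\
p_{1-i}(h)\to q_{1-i}(l)&\text{if }h,l\text{ are falsely close}.
\end{array}$$

Add the pairs $(z_0,z_1)$ and $(z_2,q_1(g))$ to $t_0$. Add the pairs $(z_1,z_2)$ and $(z_1,q_0(g))$ to $t_1$. Put $r=t_0\cup t_1$.

At the level of sorts, the edges run as follows:

$$\begin{array}{llll}
t_0:&P_0\to Q_0\to P_1\to Q_1,\quad&Z_2\to Q_1,\quad&Z_0\to Z_1;\\
t_1:&P_1\to Q_1\to P_0\to Q_0,\quad&Z_1\to Q_0,\quad&Z_1\to Z_2.
\end{array}$$

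The added pairs create no longer paths. Hence both relations are strict partial orders with no chain of five elements.

The two relations could meet only in $P_i\times Q_i$. There $t_i$ joins near points and $t_{1-i}$ joins falsely close points. So they are disjoint, and (U5) holds. Conditions (U1) and (U3) are immediate. The remaining conditions are checked as follows.

- For (U2), take $q_1(g)$ and $q_0(g)$. A path between them would make $g$ falsely close to itself.
- For (U4), take $q_{1-i}(g+e_d)$ as the witness for $p_i(g)$. No $t_{1-i}$-path leads from $P_i$ to $Q_{1-i}$. A $t_i$-path would require a point $h$ that is near $g$ and falsely close to $g+e_d$, contrary to (5).
- For (U6), note that $r(p_0(g),p_1(h))$ implies that $g,h$ are near. Near points with equal residues coincide.

This proves Claim B and the theorem. ∎

**Corollary 9.** *Satisfiability and finite satisfiability for $\mathcal{FL}^2(\{t_0\vee t_1\})$ are undecidable. They remain so if $t_0$ and $t_1$ are required to be disjoint.*

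*Proof.* Substitute $t_0\vee t_1$ for $r$ in $\varphi_{\mathcal C}$. The positive universal requirements in (U1) and (U5) become links with clause $t_0\vee t_1$. Everything else is tame. Claims A and B apply unchanged. ∎

### 4.2 A cycle of implications

It remains to treat Horn couplings that depend on each other cyclically. As in [12], we follow a zig-zag path through the grid and use links to join its rows. The obstacle identified there is to keep the transitive paths short with only two relations. We achieve this by splitting each grid point into an entry and an exit.

**Theorem 10.** *Satisfiability and finite satisfiability for $\mathcal{FL}^2(\{t_0\to t_1,\ t_1\to t_0\})$ are undecidable.*

*Proof.* The sorts are *entry* and *exit*, and residues lie in $\mathbb Z_6^2$. A pair is *double* if it belongs to both $t_0$ and $t_1$. Put

$$c(m,j)=(m+j)\bmod 2,\qquad \delta_j=(-1)^j.$$

Say that $m'$ *matches* $m$ if $m'=m$, or if $m$ is odd and $m'=m\pm1$. These definitions make sense over $\mathbb Z$ and modulo any multiple of 6. The sentence $\psi_{\mathcal C}$ says the following.

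- **(H1)** Some entry has residue $(0,0)$.
- **(H2)** Every entry with residue $(m,j)$ has a $t_{c(m,j)}$-successor which is an exit with the same residue and tile.
- **(H3)** Every exit $x$ with residue $(m,j)$ forms a double pair $(x,y)$ with some entry $y$ of residue $(m+\delta_j,j)$. Here $(\mathrm{tile}(x),\mathrm{tile}(y))\in C_1$ if $j$ is even, and $(\mathrm{tile}(y),\mathrm{tile}(x))\in C_1$ if $j$ is odd.
- **(H4)** Every exit $x$ with residue $(m,j)$ forms a double pair $(x,y)$ with some entry $y$ of residue $(m,j+1)$.
- **(H5)** If $x$ is an exit with residue $(m,j)$, $y$ is an entry with residue $(m',j+1)$, and $m'$ matches $m$, then $t_0(x,y)\leftrightarrow t_1(x,y)$.
- **(H6)** If $x$ is an exit with residue $(m,j)$, $y$ is an entry with residue $(m,j+1)$, and $(\mathrm{tile}(x),\mathrm{tile}(y))\notin C_2$, then $\neg t_0(x,y)$.

Only (H5) uses couplings.

**Claim A.** *If $\psi_{\mathcal C}$ has a model, then $\mathcal C$ tiles $\mathbb N^2$.*

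Fix $n\ge1$. Starting from (H1), choose successive witnesses, entries $a(m,j)$ and exits $b(m,j)$, for $0\le m<n$ and $j\ge0$. Traverse row $j$ in direction $\delta_j$ using (H2) and (H3). At its end, pass to row $j+1$ using (H4). These elements need not be distinct. Their tiles respect $C_1$ along each row.

Fix $j$. The pairs $(m,m')\in\{0,\dots,n-1\}^2$ in which $m'$ matches $m$ form a staircase

$$(0,0),\ (1,0),\ (1,1),\ (1,2),\ (2,2),\ (3,2),\ \dots,\ (n-1,n-1).$$

We show that $(b(m,j),a(m',j+1))$ is double for every pair on the staircase. At the corner where row $j$ ends, this holds by (H4). Walk from there to the other corner. Each step subtracts $\delta_j$ from one coordinate.

Write $\Rightarrow$ for a double pair and $\to$ for a pair given by (H2). Depending on the coordinate changed, we have one of the paths

$$\begin{gathered}
b(m-\delta_j,j)\Rightarrow a(m,j)\to b(m,j)\Rightarrow a(m',j+1),\\
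b(m,j)\Rightarrow a(m',j+1)\to b(m',j+1)\Rightarrow a(m'-\delta_j,j+1).
\end{gathered}$$

By transitivity, the ends of this path are related by one of $t_0,t_1$. By (H5), they form a double pair, which completes the induction.

Taking $m'=m$ and applying (H6), we see that the tiles respect $C_2$. Thus $\mathcal C$ tiles a strip of every finite width. By König's lemma, it tiles $\mathbb N^2$.

**Claim B.** *If $\mathcal C$ tiles a torus, then $\psi_{\mathcal C}$ has a finite model.*

Take a tiling of $G=\mathbb Z_{6n}^2$. For each $g\in G$, create an entry $a(g)$ and an exit $b(g)$ with the residue and tile of $g$. Let $t_i$ be the transitive closure of the edges

$$\begin{array}{ll}
a(g)\to b(g)&\text{if }c(g)=i,\\
b(m,j)\to a(m+\delta_j,j)&\text{for all }(m,j),\\
b(m,j)\to a(m',j+1)&\text{if }m'\text{ matches }m.
\end{array}$$

Conditions (H1)–(H4) are immediate.

Say that a path of these edges *crosses* $g$ if it uses $a(g)\to b(g)$. If it crosses $g$ and then $g'$ consecutively, then $c(g)=c(g')=i$. Horizontal and vertical steps change $c$, so the step from $g$ to $g'$ is diagonal. This means that the first coordinate of $g$ is odd and that of $g'$ is even. No diagonal step leaves $g'$, so a path makes at most two crossings. It therefore has at most three edges from exits to entries.

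Consequently, $t_i(b(g),a(g'))$ implies that $g'-g$ is represented by a vector in $\{-3,\dots,3\}^2$. Suppose that the residues of $g,g'$ are as in (H5). Then this vector is congruent modulo 6 to $(\eta,1)$, where $\eta=0$, or $\eta=\pm1$ and the first coordinate of $g$ is odd. The two vectors differ by at most 4 in each coordinate, so they are equal.

Hence $(b(g),a(g'))$ is one of the edges of the third kind, and is double. This proves (H5). Under the hypotheses on residues in (H6), the same argument gives $g'=g+e_2$, so (H6) holds too. ∎

### 4.3 The classification

**Theorem 11.** *Let $\Gamma$ be any set of couplings over $t_0,\dots,t_{k-1}$.*

1. *If $\Gamma$ is empty, $\mathcal{FL}(\Gamma)$ has the finite model property and a decidable satisfiability problem.*
2. *If $\Gamma$ is non-empty, Horn and acyclic, satisfiability for $\mathcal{FL}(\Gamma)$ is decidable, but already $\mathcal{FL}^2(\Gamma)$ lacks the finite model property.*
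3. *Otherwise, $\mathcal{FL}^2(\Gamma)$ lacks the finite model property, and its satisfiability and finite satisfiability problems are undecidable, even without ordinary binary predicates.*

*Proof.* Parts 1 and 2 are Theorems 5 and 6 and Lemma 7. In part 3 it suffices to prove undecidability, since the finite model property would imply decidability. Recall that plain links can make any distinguished relation universal or empty.

Suppose that some $\gamma\in\Gamma$ has two positive literals, say $t_0$ and $t_1$. Make the predicates occurring negatively in $\gamma$ universal, and make its other positively occurring predicates empty. Then $\gamma$ is equivalent to $t_0\vee t_1$, and Corollary 9 applies.

Suppose instead that $\Gamma$ is Horn and cyclic. Take a shortest cycle in the dependency graph, say through $t_0,\dots,t_{n-1}$ in this order. Here $n\ge2$, since no clause repeats a predicate. For each edge $t_i\to t_{i+1}$, with indices modulo $n$, choose a clause $\gamma_i\in\Gamma$ that produces it.

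The only negative literal of $\gamma_i$ whose predicate lies on the cycle is $\neg t_i$, since any other would give a shorter cycle. Make all distinguished predicates off the cycle universal. Then $\gamma_i$ is equivalent to $t_i\to t_{i+1}$.

In (H5), replace $t_0\leftrightarrow t_1$ by the clauses $\gamma_0,\dots,\gamma_{n-1}$. These imply $t_0\leftrightarrow t_1$, so Claim A of Theorem 10 still holds. For Claim B, interpret each of $t_2,\dots,t_{n-1}$ in the same way as $t_1$. ∎

The middle case depends on the predicates having fixed places in the clauses. If constraints may be applied to arbitrary predicates, as in Schaefer's setting, it disappears. We then obtain a dichotomy for arbitrary Boolean relations, covering both satisfiability problems.

**Corollary 12.** *Let $\Delta$ be a set of Boolean relations. Extend $\mathcal{FL}(\emptyset)$ by conjuncts of the form (1) in which $\gamma$ is a member of $\Delta$ applied to distinguished atoms and the constants $\top,\bot$.*

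*If every member of $\Delta$ is a conjunction of plain clauses, this logic has the finite model property for every $k$. Otherwise, its satisfiability and finite satisfiability problems are undecidable already for two variables and $k=2$.*

*Proof.* The first statement follows from Theorem 5. Let $R\in\Delta$ not be a conjunction of plain clauses. In particular, $R$ is non-empty. Order its tuples coordinatewise.

Suppose that $R$ has distinct minimal tuples $u,v$. Substitute $\top$ where both are 1, $t_0$ where only $u$ is 1, $t_1$ where only $v$ is 1, and $\bot$ elsewhere. The result is either the inclusive or the exclusive disjunction of $t_0,t_1$. Corollary 9 applies in both cases.

Otherwise $R$ has a least tuple $u$. There must be tuples $u\le w\le v$ with $v\in R$ and $w\notin R$. For if not, $R$ is defined by the positive literals true in $u$ together with negative clauses defining its downward closure.

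Substitute $\top$ where $u$ is 1, $t_0$ where $w$ exceeds $u$, $t_1$ where $v$ exceeds $w$, and $\bot$ elsewhere. The result is $t_0\to t_1$ or $t_0\leftrightarrow t_1$. Using it with both orders of the predicates expresses (H5), so Theorem 10 applies. ∎

## 5 Conclusions

For the logics $\mathcal{FL}(\Gamma)$, decidability is determined by the couplings and not by the number of transitive relations. Any number of relations can be accommodated if the couplings are Horn and acyclic. A single disjunctive coupling is undecidable, even when the two relations are disjoint and only their union is mentioned.

We have not determined whether finite satisfiability is decidable in case 2 of Theorem 11. The layered closures of Section 3.3 resemble programs of dynamic logic with intersection [3], so methods for finite models of such logics may be relevant; see [1] for recent work. Our decidability proofs duplicate elements and do not cover equality. Finally, the proof of Theorem 8 needs pairs that belong to neither relation. It therefore leaves open the case of two transitive relations that together contain every pair.

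## Appendix: Proof of Lemma 1

If $\varphi\in\mathcal{FL}(\Gamma)$, set its links aside and add them to each set $\Psi$ at the end. None of the changes to models made below affects their truth. Put the rest of the sentence in negation normal form.

**Naming subformulas.** Repeatedly replace an innermost quantified subformula $Qx_n\zeta$ by a fresh atom $p(x_1,\dots,x_{n-1})$, adding the conjunct $\forall x_1\cdots x_{n-1}(p\to Qx_n\zeta)$. Since the replaced occurrences are positive, this preserves satisfiability over each domain.

Try all truth assignments to the proposition letters. For each assignment that is not immediately contradictory, we obtain a conjunction of sentences

$$\forall x_1\cdots x_{n-1}\,(\alpha\to Qx_n\,\zeta).\tag{6}$$

Here $\alpha\in\mathcal{FL}^{[n-1]}$ and $\zeta\in\mathcal{FL}^{[n]}$ are quantifier-free, and $\alpha$ contains no distinguished predicate. If we started with a tame sentence, distinguished atoms occur only negatively in $\zeta$ whenever $Q=\forall$. The following steps preserve this property.

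**Removing predicates of greatest arity.** Let $m\ge2$ be the greatest value of $n$ in (6), and write $\bar x=x_1,\dots,x_{m-1}$. List the conjuncts with $n=m$ as

$$\forall\bar x\,(\alpha_i\to\exists x_m\zeta_i)\quad(i\in I),\qquad \forall\bar x\,(\beta_j\to\forall x_m\eta_j)\quad(j\in J).$$

Ordinary predicates of arity $m$ occur only in the $\zeta_i$ and $\eta_j$, and always with arguments $x_1,\dots,x_m$.

For quantifier-free $\zeta$, let $\zeta^\circ$ be the disjunction of all formulas obtained by substituting truth values for these ordinary $m$-ary atoms. For $K\subseteq J$, put $\beta_K=\bigwedge_{j\in K}\beta_j$ and $\eta_K=\bigwedge_{j\in K}\eta_j$. Replace the listed conjuncts by

$$\forall\bar x\,(\alpha_i\wedge\beta_K\to\exists x_m(\zeta_i\wedge\eta_K)^\circ),\qquad \forall\bar x\,(\beta_K\to\forall x_m\,\eta_K^\circ),\tag{7}$$

for all $i\in I$ and $K\subseteq J$. The old conjuncts imply the new ones.

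Conversely, take a model of the new sentence and replace each element by $|I|+1$ indistinguishable copies. This preserves transitivity, finiteness and all equality-free sentences. Fix a tuple $\bar a$ of length $m-1$, and let $K$ be the set of those $j$ for which $\beta_j$ holds at $\bar a$.

For the indices $i$ such that $\alpha_i$ holds at $\bar a$, choose pairwise distinct witnesses $b_i$ in (7). The copies make this possible. Interpret the ordinary $m$-ary predicates on $(\bar a,b_i)$ so that $\zeta_i\wedge\eta_K$ holds. For every other $b$, interpret them on $(\bar a,b)$ so that $\eta_K$ holds. Each $m$-tuple is treated exactly once, and the result is a model of the old sentence.

**Removing a variable.** If $m\ge3$, the subformulas $Qx_m\xi$ in (7) do not contain $x_1$. Replace each by a fresh atom $p(x_2,\dots,x_{m-1})$, and add

$$\forall x_2\cdots x_{m-1}\,(p\to Qx_m\xi)$$

with all variable indices lowered by one. What remains of (7) is universal and has no distinguished atoms. All conjuncts can now be written in the form (6) with $n\le m-1$, and we repeat the process.

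If $m=2$, no ordinary binary predicates remain in (7). Its existential conjuncts are requests. Put the matrices of its universal conjuncts in conjunctive normal form and discard tautologous clauses. This splits them into links, whose clauses are negative if we started with a tame sentence. The conjuncts with $n=1$ are already basic.

There are $O(m)$ stages, each of which takes at most exponential time. ∎
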